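# A Short Proof of the Greedy Guarantee for k-Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-determinantal point process (k-DPP) can be approximated by drawing its points one at a time, each in proportion to the current posterior variance. Grosse, Fischer, Garnett and Hennig (2024) justify this with a theorem on submodular functions: greedy sampling attains a $(1-1/e)$ fraction of the optimal value of an entropy-regularized score. We give a short proof of that theorem from one counting bound and Jensen's inequality. It needs no conditional entropies and no transfer from ordered to unordered samples. It also proves more, since it bounds the probability of each individual output set.

## 1 INTRODUCTION

A k-DPP (Kulesza and Taskar, 2011) is a distribution over sets of $k$ points that favors sets with a large Gram determinant, and hence diverse sets. Exact samples can be costly, which makes greedy sampling attractive. Grosse et al. (2024, Theorem 1) compare the greedy and the exact distribution through a score that adds the expected value of a submodular objective to the Shannon entropy of the sample.

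Their proof carries entropy terms through the classical analysis of greedy maximization by Nemhauser et al. (1978). This yields a statement about random sequences, which a further argument converts into one about random sets.

We instead fix one set $S$ and ask how likely the sampler is to return it. We follow a single quantity, the *potential*, for as long as the sampler stays inside $S$. Its expectation starts at the normalizing constant of the exact distribution. It ends at the ratio of the greedy and exact probabilities of $S$. Each round takes an expectation $y$ to at most $y^{1-1/k}$, and the guarantee follows by taking logarithms.

We fix notation in §2, state the results in §3, and compare with earlier work in §4. Appendix A contains the complete proof, which relies on no cited result.

## 2 DPPs AND SUBMODULAR FUNCTIONS

Let $\mathbb X$ be a set of $N$ points, let $1\le k\le N$, and let $\mathcal X$ be the family of $k$-element subsets of $\mathbb X$. The marginal gains of a function $h\colon 2^{\mathbb X}\to\mathbb R$ are

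$$\Delta_h(x\mid A)=h(A\cup\{x\})-h(A).$$

The function is *monotone* if all gains are nonnegative. It is *submodular* if $\Delta_h(x\mid A)\ge\Delta_h(x\mid B)$ whenever $A\subseteq B$ and $x\notin B$. The distribution to be approximated is

$$p_{\rm opt}(S)=\frac{e^{h(S)}}{Z}\quad(S\in\mathcal X),\qquad Z=\sum_{S\in\mathcal X}e^{h(S)}. \tag{1}$$

For a positive definite kernel matrix $L$ and $h(A)=\log\det L_{AA}$, this is the k-DPP.

## 3 GREEDY APPROXIMATION

### 3.1 Motivation

The score of a distribution $p$ on $\mathcal X$ is its expected objective plus its Shannon entropy $\mathcal H(p)$:

$$H(p)=\mathbb E_{S\sim p}[h(S)]+\mathcal H(p)=\log Z-\mathbb E_{S\sim p}\left[\log\frac{p(S)}{p_{\rm opt}(S)}\right]. \tag{2}$$

The last expectation is a Kullback–Leibler divergence. An optimal sampling policy therefore has output distribution $p_{\rm opt}$ and score $\log Z$. Equation (2) also shows that any upper bound on the ratio $p/p_{\rm opt}$ gives a lower bound on the score. We will bound this ratio directly.

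### 3.2 Method

The greedy sampler starts from $G_0=\varnothing$. Given $G_i=A$, it forms $G_{i+1}$ by adding a point $x\notin A$ with probability

$$\pi_{\rm greedy}(x\mid A)=\frac{e^{\Delta_h(x\mid A)}}{\sum_{x'\notin A}e^{\Delta_h(x'\mid A)}}. \tag{3}$$

We write $p_{\rm greedy}$ for the distribution of the set $G_k$. For a k-DPP, the numerator in (3) is the Gaussian process posterior variance at $x$ after observing $A$.

### 3.3 Approximation Guarantees

Throughout, $q=1-1/k$.

**Theorem 1.** *Let $h$ be submodular, with $h(\varnothing)=0$ and $\Delta_h(x\mid A)\ge\frac1k\log k!$ for all $A\subset\mathbb X$ and $x\notin A$. Then*

$$p_{\rm greedy}(S)\le Z^{\,q^k}\,p_{\rm opt}(S)\qquad\text{for every }S\in\mathcal X, \tag{4}$$

*and consequently*

$$H(p_{\rm greedy})\ge(1-q^k)\,H(p_{\rm opt})\ge(1-1/e)\,H(p_{\rm opt}). \tag{5}$$

The outer inequality in (5) is Theorem 1 of Grosse et al. (2024), who assume that the bound on the gains is strict.

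The proof is in Appendix A. Its idea is to make the potential of a set $A$ proportional to $e^{-h(A)}$. Adding $x$ then divides the potential by $e^{\Delta_h(x\mid A)}$, which cancels the numerator of (3). Only the denominator of (3) is left to estimate, and submodularity bounds it from below.

The guarantee for k-DPPs is a special case.

**Corollary 1.** *Let $L$ be positive definite with smallest eigenvalue $\lambda_{\min}$, and let $\alpha\ge k!^{1/k}/\lambda_{\min}$. Let $H_\alpha$ be the score for $h_\alpha(A)=\log\det(\alpha L_{AA})$. Then $H_\alpha(p_{\rm greedy})\ge(1-1/e)\,H_\alpha(p_{k\text{-DPP}})$.*

Appendix B shows that a variant of the argument needs only nonnegative gains. That extension plays no part in the proof of Theorem 1.

## 4 RELATED WORK

The closest work is Grosse et al. (2024), whose proof of the guarantee is the only earlier one we know. The sampler is also studied in the thesis of Fischer (2023). We keep one device from Grosse et al.: subtracting $\frac1k\log k!$ from every gain. The bound on a submodular function by a sum of marginal gains, and the contraction by $1-1/k$, go back to Nemhauser et al. (1978). Summing such modular bounds to estimate a normalizing constant is familiar from variational inference (Djolonga and Krause, 2014).

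Set-by-set comparison has a precedent for determinants. Deshpande and Vempala (2006) show that adaptive sampling returns each set with at most $k!$ times its probability under volume sampling. In our terms, these are the greedy sampler and the k-DPP. Their factor can be much smaller than the one in (4), but their argument uses singular values and does not cover general submodular functions.

For general objectives, the sampler (3) appears in Tschiatschek et al. (2018). Sakaue (2020) bounds its expected objective, without the entropy term, up to an additive loss. Djolonga et al. (2018) approximate $\log Z$ by variational methods for a subclass of submodular functions.

### 4.1 Comparison of the Proofs

The proof of Grosse et al. (2024, Appendix 4) rests on three lemmas:

1. A comparison of each greedy round with an independent optimal sequence. It uses the entropy chain rule, the decrease of entropy under conditioning, and the variational description of (3).
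2. The solution of a recursion with conditional entropies as remainder terms.
3. A relation between the entropies of sequences and of sets, using a symmetrized optimal policy.

Here a counting bound replaces the first lemma, the recursion is $y_{i+1}\le y_i^q$ with no remainder, and the third lemma is not needed.

The counting bound also handles a case that the earlier argument passes over. A point of the optimal sequence may have been selected already, and is then unavailable to the sampler. For this reason their Lemma 1 does not hold as stated when points cannot repeat. For $k=2$, $i=1$, the function $\varepsilon|A|$, and a uniformly random ordered pair as competitor, it asserts

$$2\varepsilon+\log\big(N(N-1)\big)\le3\varepsilon+2\log(N-1),$$

which fails for small $\varepsilon>0$. Their theorem is nevertheless true as stated, by Theorem 1.

## 5 CONCLUSION

The $(1-1/e)$ guarantee for greedy sampling follows from a bound on the probability of a single output set. That bound needs only counting and concavity. Entropy enters once, through the definition of the score.

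## References

Amit Deshpande and Santosh Vempala. Adaptive sampling and fast low-rank matrix approximation. In *APPROX-RANDOM*, 2006. Also ECCC report TR06-042.

Josip Djolonga, Stefanie Jegelka, and Andreas Krause. Provable variational inference for constrained log-submodular models. *Advances in Neural Information Processing Systems*, 31, 2018.

Josip Djolonga and Andreas Krause. From MAP to marginals: Variational inference in Bayesian submodular models. *Advances in Neural Information Processing Systems*, 27, 2014.

Rahel Fischer. *Greedy Submodular Sampling and Its Relation to DPPs*. Bachelor's thesis, University of Tübingen, 2023.

Julia Grosse, Rahel Fischer, Roman Garnett, and Philipp Hennig. A greedy approximation for k-determinantal point processes. In *AISTATS*, PMLR 238:3052–3060, 2024.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

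Alex Kulesza and Ben Taskar. k-DPPs: Fixed-size determinantal point processes. In *ICML*, pages 1193–1200, 2011.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

Shinsaku Sakaue. Differentiable greedy submodular maximization: Guarantees, gradient estimators, and applications. arXiv:2005.02578, 2020.

Sebastian Tschiatschek, Aytunc Sahin, and Andreas Krause. Differentiable submodular maximization. In *IJCAI*, 2018. arXiv:1803.01785.

# Supplementary Materials

## A PROOFS

Let $h$ be as in Theorem 1. Then $m(A)=h(A)-\frac{|A|}{k}\log k!$ is monotone and submodular. For $|A|\le k$, define weights and a potential by

$$w(x\mid A)=e^{\Delta_m(x\mid A)},\qquad W(A)=\sum_{x\notin A}w(x\mid A),\qquad \Phi(A)=\frac{(k-|A|)!}{k!}\,Z\,e^{-m(A)}.$$

Every weight is at least $1$, and the points of $A$ have weight exactly $1$. The shift cancels in (3), so $\pi_{\rm greedy}(x\mid A)=w(x\mid A)/W(A)$ for $x\notin A$.

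**Lemma 1.** *If $|A|=i<k$, then $\Phi(A)\le W(A)^k$.*

*Proof.* Write $W=W(A)$. By monotonicity and submodularity, every set $O$ satisfies

$$m(O)\le m(A\cup O)\le m(A)+\sum_{x\in O}\Delta_m(x\mid A).$$

Each $O\in\mathcal X$ has $k!$ orderings, and $e^{h(O)}=k!\,e^{m(O)}$. Hence

$$Z\,e^{-m(A)}\le\sum_{\substack{(x_1,\dots,x_k)\\ \text{distinct}}}\ \prod_{j=1}^k w(x_j\mid A)\le\prod_{j=0}^{k-1}(W+i-j).$$

For the second inequality, sum over $x_k$, then over $x_{k-1}$, and so on. The total weight of $\mathbb X$ is $W+i$, so the weight outside any $j$ points is at most $W+i-j$.

The factors with $j\ge i$ are at most $W$. Since $W\ge1$, those with $j<i$ are at most $(1+i-j)W\le(k-j)W$. All factors are positive, so the product is at most $W^k\,k!/(k-i)!$. ∎

**Proof of Theorem 1.** Fix $S\in\mathcal X$. Let $Y_i=\Phi(G_i)$ if $G_i\subseteq S$, and $Y_i=0$ otherwise. For $A\subseteq S$ with $|A|=i<k$, exactly $k-i$ choices keep the sampler inside $S$, and so

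$$\mathbb E[Y_{i+1}\mid G_i=A]=\sum_{x\in S\setminus A}\frac{w(x\mid A)}{W(A)}\cdot\frac{\Phi(A)}{(k-i)\,w(x\mid A)}=\frac{\Phi(A)}{W(A)}\overset{\text{Lemma 1}}{\le}\Phi(A)^q.$$

If $G_i\not\subseteq S$, then $Y_{i+1}=0$. Therefore

$$\mathbb E[Y_{i+1}]\le\mathbb E[Y_i^q]\overset{\text{Jensen}}{\le}\big(\mathbb E[Y_i]\big)^q.$$

Since $Y_0=Z$, we get $\mathbb E[Y_k]\le Z^{q^k}$. Since $\Phi(S)=Ze^{-h(S)}$, we have $\mathbb E[Y_k]=p_{\rm greedy}(S)/p_{\rm opt}(S)$. This proves (4).

Inserting (4) into (2) gives $H(p_{\rm greedy})\ge(1-q^k)\log Z$. Finally, $q^k\le1/e$, and $H(p_{\rm opt})=\log Z\ge0$ because $h\ge0$. This proves (5). ∎

**Proof of Corollary 1.** For $x\notin A$, the Schur complement formula gives $\Delta_{h_\alpha}(x\mid A)=\log\big(\alpha\,v(x\mid A)\big)$, where

$$v(x\mid A)=L_{xx}-L_{xA}L_{AA}^{-1}L_{Ax}=\min\big\{z^\top Lz:\ z_x=1,\ \operatorname{supp}z\subseteq A\cup\{x\}\big\}.$$

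This minimum is at least $\lambda_{\min}$ and does not increase as $A$ grows. Thus $h_\alpha$ satisfies the hypotheses of Theorem 1. The factor $\alpha$ cancels in both (1) and (3), so neither distribution depends on it. ∎

## B EXTENSION TO MONOTONE FUNCTIONS

This section uses Maclaurin's inequality (Hardy et al., 1952): for nonnegative numbers $(u_x)_{x\in\mathbb X}$ with arithmetic mean $\bar u$,

$$\sum_{O\in\mathcal X}\prod_{x\in O}u_x\le\binom Nk\bar u^{\,k}.$$

**Proposition 1.** *Inequalities (4) and (5) hold for every monotone submodular $h$ with $h(\varnothing)=0$. In particular, Corollary 1 holds for all $\alpha\ge1/\lambda_{\min}$.*

*Proof.* Put $\Psi(A)=Ze^{-h(A)}$. For $|A|=i<k$, let $V=\sum_{x\notin A}e^{\Delta_h(x\mid A)}$, so that $V\ge N-i$. The first display in the proof of Lemma 1 holds for $h$, and gives

$$\Psi(A)\le\sum_{O\in\mathcal X}\prod_{x\in O}e^{\Delta_h(x\mid A)}\overset{\text{Maclaurin}}{\le}\binom Nk\Big(\frac{V+i}{N}\Big)^k\le\binom Nk\Big(\frac{V}{N-i}\Big)^k.$$

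Fix $S\in\mathcal X$ and define $Y_i$ as before, with $\Psi$ in place of $\Phi$. For $A\subseteq S$,

$$\mathbb E[Y_{i+1}\mid G_i=A]=\frac{(k-i)\Psi(A)}{V}\le\rho_i\,\Psi(A)^q,\qquad\text{where }\ \rho_i=\binom Nk^{1/k}\frac{k-i}{N-i}.$$

Jensen's inequality gives $\mathbb E[Y_{i+1}]\le\rho_i(\mathbb E[Y_i])^q$.

The numbers $\rho_0,\dots,\rho_{k-1}$ are nonincreasing and have product $1$. Each partial product $R_i=\rho_0\cdots\rho_{i-1}$ is therefore at least $1$, so $R_i^q\le R_i$. Induction now yields $\mathbb E[Y_i]\le R_iZ^{q^i}$. At $i=k$ this is (4), and the remaining claims follow as in Appendix A. ∎
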